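# Coskewness of many risks under dependence uncertainty: dimension-free bounds for regular tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p(X)$ be a linear combination, with arbitrary coefficients, of products of $d$ distinct centred risks whose marginals are known and whose dependence is not. For coskewness ($d=3$) and cokurtosis ($d=4$) we determine the length of the range of $\mathbb E\,p(X)$, up to constants that depend neither on the number of risks nor on the coefficients. The marginals may be different and asymmetric, but they must satisfy a common tail regularity condition. This covers normal, Laplace and lognormal laws, and Student laws with $\nu>3$ for coskewness and $\nu>6$ for cokurtosis. The formulas follow from a reduction valid in every degree $d\ge3$: one factor can be replaced by random signs if the tail order exceeds $d$, and two if it exceeds $2d-2$. The second threshold is sharp, and for unbounded marginals three factors cannot in general be replaced. We apply the results to worst-case Value-at-Risk and to standardized rank coskewness.

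## 1 Introduction

The third-order dependence of standardized risks $X_1,\dots,X_n$ is recorded in the array of coskewnesses $\mathbb E(X_iX_jX_k)$, $i<j<k$, and similar arrays record the higher orders. When only the marginals are known, the possible arrays form a convex set. Describing this set amounts to bounding $\mathbb E\,p(X)$ for all polynomials
$$p(x)=\sum_{i_1<\dots<i_d}a_{i_1\dots i_d}\,x_{i_1}\cdots x_{i_d}. \tag{1.1}$$
Bernard, Chen, Rüschendorf and Vanduffel (2023) solved this problem for a single product with symmetric marginals. With many overlapping products and coefficients of both signs, the individual optima are incompatible, and their sum can overshoot by a power of $n$. For $d=2$, Grothendieck's inequality gives the right order of magnitude. For $d\ge3$ and unbounded marginals, we know of no earlier two-sided estimate with constants independent of $n$.

Our first aim is to give such estimates. Let $m$ and $M$ be the infimum and supremum of $\mathbb E\,p(X)$. Suppose that the risks are centred, scaled so that $\mathbb E|X_i|=1$, and have regular tails of order $\alpha$ (Definition 2.1). For $d=3$ and $\alpha>4$ we prove that
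$$M-m\ \asymp\ \sup_S\ \sum_{i=1}^n\mathbb E\big(G_i^{-1}(U)\,H_{i,S}^{-1}(U)\big), \tag{1.2}$$
with constants depending only on the parameters of the tail condition. Here $U$ is standard uniform, $S$ ranges over random vectors in $\{-1,1\}^n$, and $G_i$ and $H_{i,S}$ are the distribution functions of $|X_i|$ and $|\partial_ip(S)|$. Each summand is a bivariate comonotonic bound. Although $p$ is cubic, the quantile functions enter the sum only linearly.

For Student marginals, (1.2) holds exactly when $\nu>4$. A second formula, based on the Hessian of $p$, covers $d=3$ with $\alpha>3$ and $d=4$ with $\alpha>6$.

Our second aim is to measure the effect of the tails. Under the same conditions, the formulas give the worst-case Expected Shortfall of $|p(X)|$ at every level and its worst-case Value-at-Risk at high levels. We also find the order of the largest change in $M-m$ caused by a change of marginals. For example, the coskewness arrays of $n$ normal risks fit into a multiple of the set of rank coskewness arrays, and the smallest such multiple has order $\sqrt{\log n}$.

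The estimates are sharp up to constants, which we have not optimized. They concern the spread $M-m$, which equals $2M$ when $d$ is odd and the marginals are symmetric. For $d\ge5$ we obtain a reduction, but no formula like (1.2).

Section 2 fixes the setting. Section 3 proves the bounds and examines their assumptions. Section 4 contains the applications.

## 2 Problem setting

Throughout, $p$ has the form (1.1), and the $X_i\sim F_i$ have mean zero and finite $d$-th moment. We assume $\mathbb E|X_i|=1$. This costs nothing, since scale factors, including the standard deviations in the definition of coskewness, can be moved into the coefficients. We study
$$m=\inf_{X_i\sim F_i}\mathbb E\,p(X),\qquad M=\sup_{X_i\sim F_i}\mathbb E\,p(X).$$
Probability spaces are enlarged whenever needed.

For a random variable $W$, let $W^*(u)=\inf\{t\ge0:\mathbb P(|W|>t)\le u\}$. Put
$$g_i=X_i^*,\qquad \bar g_i(v)=\frac1v\int_0^vg_i(u)\,du .$$
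These are the Value-at-Risk and Expected Shortfall of $|X_i|$, indexed by the tail probability. Note that $\bar g_i\ge\max(g_i,1)$.

**Definition 2.1 (Regular tails).** Let $\alpha>1$ and $B\ge1$. The law $F_i$ is *$(\alpha,B)$-regular* if
$$\bar g_i(uv)\le B\,u^{-1/\alpha}\,\bar g_i(v)\qquad\text{for all }u,v\in(0,1]. \tag{2.1}$$

Taking $v=1$ gives $g_i(u)\le Bu^{-1/\alpha}$. If $g_i$ is regularly varying at $0$ with index $-1/\nu$, where $1<\nu\le\infty$, then (2.1) holds for every $\alpha<\nu$ and some $B$. This follows from Karamata's theorem and Potter's bounds (Bingham et al., 1987). Thus bounded, normal, Laplace, gamma and lognormal laws, once centred, are regular of every order. Student and Pareto laws are regular of every order below their tail index. The symbol $\asymp$ means equality up to positive factors depending only on $d,\alpha,B$.

For a decreasing function $g\ge0$, write $Y\prec g$ if $\int_0^vY^*\le\int_0^vg$ for all $v\in[0,1]$. We use the following standard facts (Bennett and Sharpley, 1988, Chapter 2).

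- The class of such $Y$ is convex and closed under conditional expectation.
- If $Y\prec g$, then $|Y|^\beta\prec g^\beta$ for $\beta\ge1$, and $Y^*(v)\le v^{-1}\int_0^vg$.
- If $Y\prec g$, then conditionally on any event of probability $q$ we have $Y\prec g(q\,\cdot)$.

Condition (2.1) says that $g_i(q\,\cdot)\prec Bq^{-1/\alpha}g_i$ for all $q\in(0,1]$.

Let $T$ be the symmetric $d$-linear form with $T(x,\dots,x)=p(x)$. Its coefficients vanish when two indices coincide. For $0\le k\le d$, define
$$N_k=\sup\big\{\mathbb E\,T(Y^1,\dots,Y^d):\ Y_i^r\prec g_i\text{ for }r\le k,\ \ |Y^r_i|\le1\text{ for }r>k\big\}.$$
The supremum is over all joint laws. Only $k$ of the $d$ arguments have access to the tails. By multilinearity, the others may be taken to be sign vectors. We have $N_0\le N_1\le\dots\le N_d$, and $N_0$ does not involve the marginals.

For $p=x_1\cdots x_d$ and symmetric marginals, Bernard et al. (2023) proved that $M=-m=\int_0^1g_1\cdots g_d$. The minimum of a single product of non-negative uniform variables is treated by Wang and Wang (2011) and Gladkov and Zimin (2020). For polynomials in *independent* normal variables, two-sided moment and tail estimates are due to Latała (2006).

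We shall use the theorem of Grothendieck (1953) in the following two forms; see Pisier (2012). For a real square matrix $H$, let $\|H\|$ be the maximum of $s^\top Hs'$ over sign vectors $s,s'$. There is a constant $K_G<1.783$ such that
$$\Big|\sum_{a,b}H_{ab}\langle u_a,u'_b\rangle\Big|\le K_G\|H\| \tag{2.2}$$
for all vectors $u_a,u_b'$ in a Euclidean unit ball. Moreover, for some probability vector $\mu$,
$$|x^\top Hx|\le K_G\|H\|\sum_i\mu_ix_i^2\qquad\text{for all }x. \tag{2.3}$$

For $d=2$, (2.2) gives $N_2\le K_GN_0\max_i\mathbb EX_i^2$. Tonge (1978) and Blei (1979) extended (2.2) to coordinatewise products of square-summable sequences, while Varopoulos (1974) showed that it fails for general trilinear functionals. In our problem no dimension-free bound by $N_0$ is possible when $d\ge3$, already for normal marginals (Proposition 3.1). The task is to find what replaces $N_0$.

## 3 Lower and upper bounds

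### 3.1 Replacing factors by signs

We need four lemmas. The first two adapt classical rearrangement and decoupling arguments; for the latter see de la Peña and Giné (1999).

**Lemma 3.1 (Comonotonic replacement).** *If $Y\prec g$ and $\int_0^1gW^*<\infty$, then $\mathbb E(YW)\le\int_0^1gW^*$. Equality holds for $Y=\operatorname{sgn}(W)g(U)$, where $U$ is uniform with $|W|=W^*(U)$ and $\operatorname{sgn}0=1$. Consequently, in the definition of $N_d$ we may require $|Y_i^r|=g_i(U_i^r)$ with each $U_i^r$ uniform.*

*Proof.* The Hardy–Littlewood inequality and Hardy's lemma give $\mathbb E(YW)\le\int Y^*W^*\le\int gW^*$. The equality case is immediate. For the last statement, replace the coordinates of $Y^1$ in this way, then those of $Y^2$, and so on. Since $T$ is linear in each argument, its expectation never decreases. $\square$

**Lemma 3.2 (Decoupling).** *Let $d\ge2$ and $c_d=d!/(2d)^d$. Then $2c_dN_d\le M-m\le2N_d$.*

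*Proof.* The upper bound follows from $|\mathbb E\,T(X,\dots,X)|\le N_d$.

For the lower bound, take $Y^r_i$ with $|Y_i^r|$ distributed as $|X_i|$. Write $Y_i^r=\xi_i^rX_i^r$, where $X_i^r\sim F_i$ and $\xi_i^r=\pm1$. Multiply the vectors $Y^1,\dots,Y^d$ by signs that are independent of everything else and uniformly distributed subject to having product one. This leaves $T(Y^1,\dots,Y^d)$ unchanged and makes each $\xi_i^r$ a fair sign independent of $X_i^r$.

Let the variables $\hat X_i^r\sim F_i$ be independent of one another and of everything so far. Set
$$(P_i^r,Q_i^r)=\begin{cases}(X_i^r,\hat X_i^r)&\text{if }\xi_i^r=1,\\ (\hat X_i^r,X_i^r)&\text{if }\xi_i^r=-1.\end{cases}$$
Both $P_i^r$ and $Q_i^r$ have law $F_i$. Since the $\hat X_i^r$ are centred,
$$\mathbb E\,T(P^1-Q^1,\dots,P^d-Q^d)=\mathbb E\,T(Y^1,\dots,Y^d).$$

Independently choose uniform colours $\chi(i)\in\{1,\dots,d\}$ and fair signs $\eta_1,\dots,\eta_d$. With $r=\chi(i)$, put
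$$X_i'=\tfrac12(P_i^r+Q_i^r)+\tfrac12\eta_r(P_i^r-Q_i^r).$$
Given $\chi$ and $\eta$, we have $X_i'\sim F_i$. Hence $\mathbb E(\eta_1\cdots\eta_d\,p(X'))\le(M-m)/2$. Averaging over $\eta$ removes every monomial in which some colour is missing. The remaining monomials give
$$\mathbb E\big(\eta_1\cdots\eta_d\,p(X')\big)=c_d\,\mathbb E\,T(Y^1,\dots,Y^d). \tag{3.1}$$
Take the supremum, using Lemma 3.1. $\square$

For an array $A=(A_{i_1\dots i_d})$, let $\|A\|_V$ be the norm whose unit ball is the convex hull of the arrays $(s^1_{i_1}\cdots s^d_{i_d})$, where the $s^r$ are sign vectors. This norm is submultiplicative for the entrywise product, and the constant array $1$ has norm one.

The next lemma is a form of the known bound on fractional block sensitivity by the squared degree (Kulkarni and Tal, 2016; Anshu et al., 2021). The proof follows the Chebyshev argument of the latter paper.

**Lemma 3.3.** *Let $q>0$, and let $c_i^r\in[0,1]$ be random variables with $\mathbb E(1-c_i^r)\le q$. Then the array $D_{i_1\dots i_d}=1-\mathbb E(c^1_{i_1}\cdots c^d_{i_d})$ satisfies $\|D\|_V\le5d^2q$.*

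*Proof.* Let $R$ be a $d$-linear form bounded by one on sign vectors, and hence on the cube. By duality it suffices to show that $|\mathbb E\,R(c)-R(\mathbf 1)|\le5d^2q$, where $c=(c^1,\dots,c^d)$.

Replacing the $c_i^r$ by conditionally independent Bernoulli variables with these means, we may assume $c_i^r\in\{0,1\}$. By continuity, we may also assume that $c$ is uniform on a list $c(1),\dots,c(L)$. Repeating the list makes $L$ arbitrarily large. Each coordinate vanishes at most $qL$ times in the list.

Let $\mathcal T_\kappa$ be the Chebyshev polynomial of degree $\kappa=\lceil\frac\pi2\sqrt{qL}\,\rceil$, and put
$$\psi(z)=\tfrac12+\tfrac12\,\mathcal T_\kappa\big(1-z(1-\cos(\pi/\kappa))\big).$$
Then $\psi(0)=1$ and $\psi(1)=0$. Also $0\le\psi\le1$ on $[0,qL]$, because $qL\pi^2/(2\kappa^2)\le2$.

For independent Bernoulli($t$) variables $y_1,\dots,y_L$, set
$$x_i^r=\psi\Big(\sum_ky_k(1-c_i^r(k))\Big),\qquad\varphi(t)=\mathbb E\,R(x^1,\dots,x^d).$$
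The function $\varphi$ is a polynomial of degree at most $d\kappa$, bounded by one on $[0,1]$. Moreover, $\varphi'(0)=\sum_k(R(c(k))-R(\mathbf 1))$. Markov's inequality for polynomials gives $|\varphi'(0)|\le2d^2\kappa^2$. Divide by $L$, let $L\to\infty$, and use $\pi^2/2<5$. $\square$

The last lemma is the central step. It gains a factor $q$ while retaining the individual tail of every unbounded variable. The common sample in its proof is inspired by min-wise sampling (Broder, 1997). The auxiliary signs are used as in proofs of the Blei–Tonge inequality; see Briët et al. (2009).

**Lemma 3.4 (Resampling).** *Let $d\ge3$, $j\in\{1,2\}$, $q\in(0,1]$ and $\gamma>0$. Suppose that the random variables $f_i^r$ satisfy the following conditions.*

1. *For $r\le d-j$, the variable $f_i^r$ vanishes outside an event $E_i^r$ of probability $q$, and conditionally on this event $f_i^r\prec\gamma g_i$.*
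2. *For $r>d-j$, we have $|f_i^r|\le1$ and $\mathbb E|f_i^r|^j\le q$.*

*Then $|\mathbb E\,T(f^1,\dots,f^d)|\le25d^2\,q\,\gamma^{d-j}N_{d-j}$.*

*Proof.* Put $c_i^r=1-\mathbb 1_{E_i^r}$ for $r\le d-j$, and $c_i^r=(1-|f_i^r|^j)^{1/j}$ otherwise. In both cases $\mathbb E(1-c_i^r)\le q$. Let $D$ be the array of Lemma 3.3 and let $\lambda=1/(5d^2q)$. The entrywise exponential satisfies $\|e^{\lambda D}\|_V\le e$.

Take independent copies $(f(k),c(k))$, $k\ge1$, of the whole family $(f,c)$, and an independent Poisson($\lambda$) variable $K$. For $k\le K$, define
$$v_i^r(k)=f_i^r(k)\prod_{l\le K,\ l\ne k}c_i^r(l).$$
Write $\mathbf i=(i_1,\dots,i_d)$ and $A_{\mathbf i}=\mathbb E\prod_rf^r_{i_r}$. Independence of the copies gives
$$\mathbb E\sum_{k\le K}\prod_rv^r_{i_r}(k)=A_{\mathbf i}\,\mathbb E\big(K(1-D_{\mathbf i})^{K-1}\big)=\lambda A_{\mathbf i}e^{-\lambda D_{\mathbf i}}. \tag{3.2}$$

Solve (3.2) for $A$ and expand $e^{\lambda D}$ into products of sign vectors, with total weight at most $e$. Multiplying the $f_i^r$ by fixed signs preserves the hypotheses and the $c_i^r$. Since $5eK_G<25$, it therefore suffices to prove
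$$\Big|\mathbb E\sum_kT(v^1(k),\dots,v^d(k))\Big|\le K_G\,\gamma^{d-j}N_{d-j}. \tag{3.3}$$

For $r\le d-j$, take independent fair signs $\varepsilon_k^r$ and put $Z^r=\sum_k\varepsilon_k^rv^r(k)$. The coordinate $Z_i^r$ vanishes unless $E_i^r$ occurs in exactly one copy. Given that it does, $|Z_i^r|$ has the law of $|f_i^r|$ given $E_i^r$. Hence $Z_i^r\prec\gamma g_i$.

Let $\eta_k=\prod_{r\le d-j}\varepsilon_k^r$. Averaging over the signs shows that the expectation in (3.3) equals
$$\mathbb E\sum_k\eta_k\,T\big(Z^1,\dots,Z^{d-j},v^{d-j+1}(k),\dots,v^d(k)\big). \tag{3.4}$$
For $r>d-j$ we have
$$\sum_k|v_i^r(k)|^j=\sum_k|f_i^r(k)|^j\prod_{l\ne k}\big(1-|f_i^r(l)|^j\big)\le1,$$
since the middle expression is the probability of exactly one success in independent trials.

If $j=1$, the sum in (3.4) equals $T(Z^1,\dots,Z^{d-1},y)$, where $y=\sum_k\eta_kv^d(k)$ lies in $[-1,1]^n$. This gives (3.3).

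If $j=2$, apply (2.2), for each outcome, to the matrix $T(Z^1,\dots,Z^{d-2},\cdot,\cdot)$ and the vectors $(\eta_kv_a^{d-1}(k))_k$ and $(v_b^d(k))_k$. The sum in (3.4) has absolute value at most $K_G\max_{s,s'}T(Z^1,\dots,Z^{d-2},s,s')$. The maximizing sign vectors are admissible arguments in the definition of $N_{d-2}$, so (3.3) follows. $\square$

**Theorem 3.1 (Reduction).** *Let $d\ge3$ and let all $F_i$ be $(\alpha,B)$-regular.*

1. *If $\alpha>d$, then $M-m\asymp N_d\asymp N_{d-1}$.*
2. *If $\alpha>2d-2$, then $M-m\asymp N_d\asymp N_{d-2}$.*

*Proof.* Let $j=1$ in the first case and $j=2$ in the second. By Lemma 3.2, we only need to bound $N_d$ by a multiple of $N_{d-j}$. By Lemma 3.1, take $|Y_i^r|=g_i(U_i^r)$. Define the level $b_i^r\in\{0,1,\dots\}$ by $2^{-b_i^r-1}<U_i^r\le2^{-b_i^r}$.

For each monomial $Y^1_{i_1}\cdots Y^d_{i_d}$, arrange the positions $r$ in increasing lexicographic order of $(b^r_{i_r},r)$. Let $t$ be the $j$-th position, $b$ its level, and $J$ the set of the $j-1$ earlier positions. A given triple $(J,t,b)$ occurs exactly when
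$$b^t_{i_t}=b,\qquad(b^r_{i_r},r)<(b,t)\ \text{ for }r\in J,\qquad(b^r_{i_r},r)>(b,t)\ \text{ for }r\notin J\cup\{t\}.$$
Each condition involves only one factor. Let $\tilde Y_i^r$ be $Y_i^r$ times the indicator of its condition. By dominated convergence,
$$\mathbb E\,T(Y^1,\dots,Y^d)=\sum_{J,t,b}\mathbb E\,T(\tilde Y^1,\dots,\tilde Y^d). \tag{3.5}$$

Fix $(J,t,b)$ and put $q=2^{-b}$ and $\gamma=Bq^{-1/\alpha}$. We verify the hypotheses of Lemma 3.4. The order of the arguments is irrelevant because $T$ is symmetric.

- For $r\notin J\cup\{t\}$, the variable $\tilde Y_i^r$ vanishes outside $\{U_i^r\le q\}$. Given this event, $\tilde Y_i^r\prec g_i(q\,\cdot)\prec\gamma g_i$. Take $f^r=\tilde Y^r$.
- The variable $\tilde Y_i^t$ is non-zero with probability at most $q$, and $|\tilde Y_i^t|\le g_i(q/2)\le2\gamma$. Take $f^t=\tilde Y^t/(2\gamma)$.
- If $r\in J$, then $j=2$ and $\alpha>4$. Hence $|\tilde Y_i^r|\le g_i(q/2)\le2Bq^{-1/2}$ and $\mathbb E(\tilde Y_i^r)^2\le B^2\int_0^1u^{-2/\alpha}du\le2B^2$. Take $f^r=\sqrt q\,\tilde Y^r/(2B)$.

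Lemma 3.4 bounds the corresponding term of (3.5) by $100d^2B^dq^{\delta}N_{d-j}$, where
$$\delta=1-\frac d\alpha\quad(j=1),\qquad\delta=\frac12-\frac{d-1}\alpha\quad(j=2).$$
In both cases $\delta>0$. There are at most $d^2$ pairs $(J,t)$, so summing over $b$ gives
$$N_d\le\frac{100\,d^4B^d}{1-2^{-\delta}}\,N_{d-j}.\qquad\square$$

**Remark 3.1.** Adding terms of degree below $d$ to $p$ does not change (3.1). By downward induction on the degree, the spread of any multilinear polynomial is therefore comparable to the sum of the spreads of its homogeneous parts, with constants depending only on the degree.

### 3.2 Formulas in degrees three and four

Let $S$ range over random vectors in $\{-1,1\}^n$. The right-hand side of (1.2) is
$$\Gamma=\sup_S\sum_{i=1}^n\int_0^1g_i(u)\,\big(\partial_ip(S)\big)^*(u)\,du.$$
This is a finite-dimensional maximization over the law of $S$. It is related to the bound of Meilijson and Nádas (1979) on an expected maximum of linear functions.

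Call a map $w:\{-1,1\}^n\to[0,\infty)^n$ a *majorant* if $|x^\top\nabla^2p(s)\,x|\le\sum_iw_i(s)x_i^2$ for all sign vectors $s$ and all $x\in\mathbb R^n$. Put
$$\Lambda=\sup_S\ \inf_{w\text{ majorant}}\ \sum_{i=1}^n\int_0^1g_i(u)^2\,\big(w_i(S)\big)^*(u)\,du.$$

**Theorem 3.2 (Gradient formula).** *Let $d=3$ and let all $F_i$ be $(\alpha,B)$-regular with $\alpha>4$. Then*
$$\Gamma/54\le M-m\le C(\alpha,B)\,\Gamma.$$

*Proof.* For general $d$ and $k\in\{d-1,d-2\}$, let $N_k'$ be the supremum of $\mathbb E\,T(Y^1,\dots,Y^k,S,\dots,S)$ over $Y_i^r\prec g_i$ and a single random sign vector $S$. We claim that
$$N_k'\le N_k\le2N_k'. \tag{3.6}$$
The first inequality is clear. For $y,z\in[-1,1]^n$, symmetry gives
$$T(\dots,y,z)=T(\dots,a,a)-T(\dots,a',a'),\qquad a=\tfrac12(y+z),\quad a'=\tfrac12(y-z).$$
A random vector in the cube can be replaced by a sign vector with conditionally independent coordinates and the same conditional mean. This preserves the expectations in question, because the coefficients of $T$ with a repeated index vanish. Rounding $a$ and $a'$ proves (3.6) for $k=d-2$. For $k=d-1$, round the last argument directly.

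Now let $d=3$. Then $3T(Y,S,S)=\sum_iY_i\,\partial_ip(S)$. Lemma 3.1, applied to each coordinate, gives $\Gamma=3N_1'$. The upper bound follows from (3.6) and Theorem 3.1(2). By Lemma 3.2, $M-m\ge N_3/18\ge\Gamma/54$. $\square$

**Theorem 3.3 (Hessian formula).** *Let all $F_i$ be $(\alpha,B)$-regular. If $d=3$ and $\alpha>3$, or if $d=4$ and $\alpha>6$, then $M-m\asymp\Lambda$.*

*Proof.* In both cases, Theorem 3.1 and (3.6) give $M-m\asymp\Theta$, where
$$\Theta=d(d-1)N_2'=\sup\big\{\mathbb E\big(Y^\top\nabla^2p(S)\,Z\big):\ Y_i\prec g_i,\ Z_i\prec g_i,\ S\in\{-1,1\}^n\big\}.$$
For any majorant, polarization gives $Y^\top\nabla^2p(S)Z\le\frac12\sum_iw_i(S)(Y_i^2+Z_i^2)$. Since $Y_i^2\prec g_i^2$ and $Z_i^2\prec g_i^2$, Lemma 3.1 shows that $\Theta\le\Lambda$.

For the converse, fix the law of $S$. Let $\mathcal H_i$ be the compact convex set of functions $h_i\ge0$ on its support with $h_i(S)\prec g_i^2$. Conditioning the optimizer in Lemma 3.1 on $S$ gives
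$$\int_0^1g_i^2\,\big(w_i(S)\big)^*=\max_{h_i\in\mathcal H_i}\mathbb E\big(h_i(S)w_i(S)\big).$$
The majorants form a non-empty convex set. By the minimax theorem, the infimum in the definition of $\Lambda$ equals
$$\max_h\ \inf_w\ \mathbb E\sum_ih_i(S)w_i(S). \tag{3.7}$$

For each $s$, apply (2.3) to the matrix $H(s)$ with entries $\sqrt{h_a(s)h_b(s)}\,\partial_a\partial_bp(s)$. If all $h_i(s)>0$, the weights $w_i(s)=K_G\|H(s)\|\mu_i/h_i(s)$ satisfy the majorant condition at $s$, and $\sum_ih_i(s)w_i(s)=K_G\|H(s)\|$. If some $h_i(s)$ vanish, use $h+\varepsilon$ and let $\varepsilon\downarrow0$. Thus (3.7) is at most $K_G\max_h\mathbb E\|H(S)\|$.

It remains to compare $\sqrt{h_i(S)}$ with $g_i$. By (2.1) and $\alpha>3$,
$$\big(h_i(S)\big)^*(v)\le\int_0^1g_i(uv)^2du\le3B^2\bar g_i(v)^2,\qquad\int_0^1\bar g_i(uv)\,du\le\tfrac32B\,\bar g_i(v).$$
Hence $\sqrt{h_i(S)}\prec3B^2g_i$. Multiplying these variables by the signs that attain $\|H(S)\|$ gives $\mathbb E\|H(S)\|\le9B^4\Theta$. Therefore $\Lambda\le9K_GB^4\Theta$. $\square$

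**Remark 3.2.** The gradient formula gives a simple bound in terms of an effective number of risks. Suppose that $p\neq0$ and all $g_i=g$. Put
$$L=\max_s\sum_i|\partial_ip(s)|,\qquad n_{\rm eff}=\frac1L\sum_i\max_s|\partial_ip(s)|\in[1,n].$$
Then $L\le\Gamma\le L\,\bar g(1/n_{\rm eff})$. For the lower bound, take $S$ constant. For the upper bound, insert $g\le t+(g-t)_+$ with $t=g(1/n_{\rm eff})$ into the definition of $\Gamma$.

### 3.3 Sharpness of the assumptions

**Proposition 3.1.** *Let $d\ge3$ and let all marginals equal $F$.*

1. *For each power of two $\ell$, there is a polynomial in $d\ell$ variables such that, for every $(\alpha,B)$-regular $F$ with $\alpha>d$,*
$$N_k\asymp\bar g(1/\ell)^{\min(k,\,d-2)},\qquad0\le k\le d.$$
*In particular, if such an $F$ is unbounded, then $\sup_{n,p}(M-m)/N_{d-3}=\infty$.*
2. *If $F$ is a Student law with $d<\nu\le2d-2$, then $\sup_{n,p}(M-m)/N_{d-2}=\infty$.*
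3. *There is a symmetric $F$ with sub-Gaussian tails for which, with $d=3$, $\sup_{n,p}(M-m)/\Gamma=\infty$. Thus regularity cannot be replaced by moment conditions.*

*Proof.* Regard a $d$-linear form $R$ on $(\mathbb R^\ell)^d$ as a polynomial in $d\ell$ variables. Its symmetric form is the average of $R$ over the $d!$ assignments of arguments to blocks. Hence, up to a factor $d!$, the quantity $N_k$ is the supremum of $\mathbb E\,R(Y^1,\dots,Y^d)$ when some $k$ arguments have coordinates $\prec g$ and the others are bounded by one.

Let $h_1,\dots,h_\ell$ be the rows of a Hadamard matrix, and write $\|x\|_\beta=(\ell^{-1}\sum_i|x_i|^\beta)^{1/\beta}$.

(1) Take
$$R_1=\ell^{-2}\sum_{a=1}^\ell x_a^1\cdots x_a^{d-2}\,\langle h_a,x^{d-1}\rangle\langle h_a,x^d\rangle.$$
Orthogonality of the rows gives
$$|R_1|\le\|x^{d-1}\|_2\,\|x^d\|_2\prod_{r\le d-2}\|x^r\|_\infty. \tag{3.8}$$
If all $Y_i\prec g$, a union bound gives $(\|Y\|_\infty)^*(u)\le\bar g(u/\ell)\le Bu^{-1/\alpha}\bar g(1/\ell)$. Also $\mathbb E\|Y\|_2^d\le\int g^d$. Hölder's inequality now gives the upper bound.

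For the lower bound, let $I$ be uniform on $\{1,\dots,\ell\}$ and let $\mathbf e_I$ be the corresponding unit vector. We have $R_1(\mathbf e_I,\dots,\mathbf e_I,h_I,h_I)=1$, and each coordinate of $\bar g(1/\ell)\mathbf e_I$ is $\prec g$. Multiply $\min(k,d-2)$ of the first arguments by $\bar g(1/\ell)$.

(2) Take
$$R_2=\ell^{-1}\sum_{a=1}^\ell x_a^1\cdots x_a^{d-1}\,\langle h_a,x^d\rangle.$$
Let $\tau$ be a uniform random permutation, and put $Y_a^r=g(\tau(a)/\ell)$ for $r<d$. These variables are $\prec g$. Multiply the coordinates of $Y^1$ by independent fair signs, and let $Y^d$ be the sign vector that maximizes $R_2$. Khintchine's inequality gives
$$N_d\ge c\Big(\sum_ag(a/\ell)^{2d-2}\Big)^{1/2}.$$
For large $\ell$ this is at least $c'\ell^{(d-1)/\nu}$, and at least $c'\sqrt{\ell\log\ell}$ if $\nu=2d-2$.

Now suppose that two arguments are bounded by one. One of them is among the first $d-1$, say $x^{d-1}$. For $d-1\le\beta\le2d-4$,
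$$|R_2|\le\Big(\sum_a\prod_{r\le d-2}(x_a^r)^2\Big)^{1/2}\|x^d\|_2\le\ell^{(d-2)/\beta}\,\|x^d\|_\beta\prod_{r\le d-2}\|x^r\|_\beta.$$
If also $\beta<\nu$, Hölder's inequality gives $N_{d-2}\le C\ell^{(d-2)/\beta}$. Choose $\beta=2d-4$ if $\nu>2d-4$, and $\beta$ slightly below $\nu$ otherwise. In both cases $N_d/N_{d-2}\to\infty$.

(3) Put $L_1=1$, $t_j=2^{-L_j^2}$ and $L_{j+1}=L_j/t_j$. Let $X$ be symmetric, with $|X|\in\{0,L_1,L_2,\dots\}$ and $\mathbb P(|X|\ge L_j)=t_j$. Then $\mathbb P(|X|\ge x)\le2^{-x^2}$. We ignore the normalization of $X$, which contributes only a fixed factor.

Use $R_1$ with $\ell=t_j/t_{j+1}$. On an event of probability $t_j$ independent of $I$, take the arguments $(L_{j+1}\mathbf e_I,L_jh_I,L_jh_I)$, and take zero elsewhere. This is admissible and has expectation $t_jL_{j+1}L_j^2=L_j^3$.

On the other hand, if all $Y_i\prec g$, then
$$\mathbb E\|Y\|_\infty\le L_j+\ell\,\mathbb E(|X|-L_j)_+\le L_j+2\ell\,t_{j+1}L_{j+1}=3L_j.$$
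By (3.8), $\Gamma\le3N_1\le CL_j$. Let $j\to\infty$ and use Lemma 3.2. $\square$

For Student marginals, Theorem 3.3 thus covers the whole range $\nu>3$ in which third moments exist. Within that range, the gradient formula holds if and only if the kurtosis is finite.

## 4 Application to coskewness uncertainty

### 4.1 Risk bounds

For a tail probability $u\in(0,1]$, the worst-case Value-at-Risk and Expected Shortfall of $|p(X)|$ are
$$\overline{\rm VaR}_u=\sup_{X_i\sim F_i}\big(p(X)\big)^*(u),\qquad\overline{\rm ES}_u=\sup_{X_i\sim F_i}\frac1u\int_0^u\big(p(X)\big)^*(v)\,dv.$$
For sums, their asymptotic equivalence was studied by Puccetti and Rüschendorf (2014). Let $N_d(u)$, $\Gamma(u)$ and $\Lambda(u)$ be the quantities defined above, computed for the polynomial $p(\bar g_1(u)x_1,\dots,\bar g_n(u)x_n)$ and the functions $g_i(u\,\cdot)/\bar g_i(u)$.

**Proposition 4.1.** *Let $d\ge3$ and let all $F_i$ be $(\alpha,B)$-regular with $\alpha>d$. There is $u_0=u_0(d,\alpha,B)>0$ such that*
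$$\overline{\rm ES}_u\asymp N_d(u)\quad(0<u\le1),\qquad\overline{\rm VaR}_u\asymp N_d(u)\quad(0<u\le u_0).$$
*Under the assumptions of Theorem 3.2 or Theorem 3.3, $N_d(u)$ may be replaced by $\Gamma(u)$ or $\Lambda(u)$, respectively.*

*Proof.* The quantity $N_d(u)$ is the supremum of $\mathbb E\,T(Y^1,\dots,Y^d)$ over $Y_i^r\prec g_i(u\,\cdot)$. Condition on an event of probability $u$ on which $|p(X)|$ is largest, and absorb the sign of $p(X)$ into the first argument. This gives $\overline{\rm VaR}_u\le\overline{\rm ES}_u\le N_d(u)$.

Let $F_i^u$ be the law of $X_i$ given an event of probability $u$ on which $|X_i|$ is largest. Repeat the construction in Lemma 3.2 with $X_i^r\sim F_i^u$ and $\hat X_i^r\sim F_i$. Identity (3.1) still holds, since it needs only the $\hat X_i^r$ to be centred. The marginals of $X'$ are now $(F_i^u+F_i)/2$, and these measures are at most $F_i/u$. So the law of $X'$ is the conditional law of an admissible $X$ on an event of probability $u$. Hence $\overline{\rm ES}_u\ge c_dN_d(u)$.

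For $\varepsilon\in(0,1)$, condition (2.1) gives $N_d(\varepsilon u)\le B^d\varepsilon^{-d/\alpha}N_d(u)$. Splitting the integral in $\overline{\rm ES}_u$ at $\varepsilon u$, we obtain
$$c_dB^{-d}\varepsilon^{d/\alpha}N_d(\varepsilon u)\le\overline{\rm ES}_u\le\varepsilon N_d(\varepsilon u)+\overline{\rm VaR}_{\varepsilon u}.$$
Since $\alpha>d$, we can choose $\varepsilon$ with $c_dB^{-d}\varepsilon^{d/\alpha}=2\varepsilon$. This proves the Value-at-Risk bound with $u_0=\varepsilon$.

Finally, the functions $g_i(u\,\cdot)/\bar g_i(u)$ have integral one and satisfy (2.1) with the same $\alpha$ and $B$. Theorems 3.2 and 3.3 apply to the corresponding symmetric laws. $\square$

### 4.2 Change of marginals and standardized rank coskewness

Write $\Delta_F(p)$ for the spread $M-m$ when all marginals equal $F$, and write $g_F$, $\bar g_F$ for the associated functions. Enlarging each factor by $\rho$ suggests that the spread can grow by $\rho^d$. For normalized regular marginals, the correct exponent is $d-2$.

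**Proposition 4.2.** *Let $n\ge d\ge3$. Let $F$ and $F'$ be centred, have mean absolute value one, and be $(\alpha,B)$-regular with $\alpha>2d-2$. Then, over non-zero polynomials (1.1) in $n$ variables,*
$$\sup_p\frac{\Delta_F(p)}{\Delta_{F'}(p)}\asymp\rho_n^{\,d-2},\qquad\text{where }\rho_n=\max_{1/n\le v\le1}\frac{\bar g_F(v)}{\bar g_{F'}(v)}.$$

*Proof.* Take arguments admissible for $N_{d-2}$ under $F$, and let $W=\max_{r\le d-2,\,i}|Y_i^r|$. A union bound gives $W^*(q)\le\bar g_F(q/(dn))$. Write $W=W^*(U)$ and condition on $\{q<U\le2q\}$, where $q=\frac12,\frac14,\dots$.

Put $\gamma=B(d/q)^{1/\alpha}$. On this event, for $r\le d-2$, we have both $|Y_i^r|\le\gamma\,\bar g_F(1/n)$ and, conditionally, $Y_i^r\prec\gamma g_F$. Since $\min(\bar g_F(v),\bar g_F(1/n))\le\rho_n\bar g_{F'}(v)$ for all $v$, it follows that conditionally $Y_i^r\prec\gamma\rho_ng_{F'}$. Therefore
$$N_{d-2}^F\le\sum_qq\,\big(B(d/q)^{1/\alpha}\rho_n\big)^{d-2}N_{d-2}^{F'}.$$
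The series converges, and Theorem 3.1(2) gives the upper bound.

For the lower bound, let $v$ attain $\rho_n$, and let $\ell$ be the largest power of two not exceeding $\max(1,1/(dv))$. Then $d\ell\le n$ and $v\le1/\ell\le2dv$. Since $v\bar g_F(v)$ increases and $\bar g_{F'}$ decreases,
$$\bar g_F(1/\ell)/\bar g_{F'}(1/\ell)\ge\rho_n/(2d).$$
Now apply Proposition 3.1(1) to both laws. $\square$

For symmetric $F$, let $\mathcal C_n(F)$ be the set of attainable coskewness arrays indexed by $i<j<k$. It is convex, compact and symmetric. Its support function is $\Delta_F/(2\sigma_F^3)$, where the standard deviation satisfies $\sigma_F\asymp1$ for regular $F$. So if $F$ and $F'$ are symmetric and regular of order $\alpha>4$, the smallest $K$ with $\mathcal C_n(F)\subseteq K\,\mathcal C_n(F')$ satisfies $K\asymp\rho_n$.

The standardized rank coskewness of Bernard et al. (2023) is $4\sqrt3/9$ times the coskewness of the uniform ranks. Let $\mathcal R_n$ be the set of its attainable arrays. Taking $F'$ uniform gives $\rho_n\asymp\bar g_F(1/n)$, and hence Table 1.

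| Marginal distribution $F$ | Order of the smallest $K$ with $\mathcal C_n(F)\subseteq K\mathcal R_n$ |
|---|---|
| Uniform | $1$ |
| Normal | $\sqrt{\log n}$ |
| Laplace | $\log n$ |
| Student, $\nu>4$ | $n^{1/\nu}$ |

*Table 1: Size of the set of coskewness arrays relative to the set of rank coskewness arrays.*

For three risks with a common symmetric marginal, a change of marginal only rescales the range of coskewness. For many risks with a common regular symmetric marginal, a factor independent of $n$ suffices in Table 1 exactly when that marginal is bounded.

## 5 Conclusion

For centred marginals with regular tails of sufficient order, we have determined the dependence uncertainty spread of every linear combination of coskewnesses, or of cokurtoses, of distinct risks, up to dimension-free constants. When the tail order exceeds $2d-2$, it is enough to let $d-2$ of the $d$ factors enter the tails. Neither this number nor this threshold can be lowered in general. Good numerical constants remain to be found, as do explicit formulas for $d\ge5$ and for cokurtosis with tail order at most six.
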